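\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Wass}{\mathcal W_1}
\newcommand{\bu}{\mathbf u}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inorm}[1]{\lVert#1\rVert_\infty}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

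\title{Sharp Gaussian Approximation for Q-Learning\\ by a Change of Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak--Ruppert average of asynchronous Q-learning is asymptotically Gaussian, and the best Wasserstein rate that polynomial stepsizes can guarantee is known to be $n^{-1/4}$. The existing proofs establish a quantitative central limit theorem for dependent summands. We give a short proof that avoids this step. Indexed by the state-action pair they leave and by the number of earlier visits to it, the sampled transitions are independent. The averaging weights vary so slowly that the random time at which each transition is used can be replaced by a deterministic one. One second-moment estimate then couples the averaged error with a sum of independent vectors. We recover the main theorem of Liu (2026) under the same assumptions and with no logarithmic factor, quoting only the central limit theorem for independent vectors. The same identities give a short proof of the matching lower bound.
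\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action-value function $Q^\star$ of a Markov decision process from observed transitions. To attach confidence regions to the averaged estimate $\bar Q_n=n^{-1}\sum_{k=1}^nQ_k$, one approximates the law of $X_n=\sqrt n(\bar Q_n-Q^\star)$ by a Gaussian law. This paper concerns the error of that approximation for the asynchronous algorithm, which follows a single trajectory and changes one coordinate at a time.

As a stochastic approximation (SA) scheme \cite{bmp,polyak}, the algorithm has a nonlinear drift and Markovian noise. After linearization, $X_n$ becomes a weighted sum of martingale differences. Their conditional covariances are random and have rank at most one, and the weights fall to zero near the horizon $n$. Both features complicate a direct use of martingale central limit theorems.

For linear SA and temporal-difference learning with Markovian data, rates of Gaussian approximation are given in \cite{srikant,wu,samsonov}. For asynchronous Q-learning, the first rates were $\widetilde O(n^{-1/6})$ \cite{liu-clt,rubtsov}. Liu \cite{liu} improved this to $\widetilde O(n^{-1/4})$ and showed that the exponent is optimal. That proof cuts the trajectory into blocks separated by logarithmic gaps and couples the blocks with independent copies. Zhang and Xie \cite{zx} obtain $O(n^{-1/4})$ in higher-order Wasserstein distances for general Markovian SA, assuming a moment bound on the iterates. They develop a central limit theorem for weighted Markovian martingales, based on Stein couplings and score estimates along the Ornstein--Uhlenbeck flow. Much of the effort in both works goes into the dependence among the summands, which leads us to ask:

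\begin{center}
\textit{Can the sharp rate for Q-learning be read off directly from a sum of independent vectors?}
\end{center}

\subsection{Overview of Main Results}

It can. For stepsizes $\alpha_t=c_0(t+b)^{-\beta}$ with $\frac12<\beta<1$, we construct a sum $T_n$ of independent bounded vectors on the same probability space as $X_n$. Theorem~\ref{thm:upper} compares $X_n$ with its Gaussian limit $Z_\infty$ through this sum:
\[
\Wass(X_n,Z_\infty)\le
\underbrace{\E\norm{X_n-T_n}}_{O(n^{1/2-\beta}+n^{-1/4})}
+\underbrace{\Wass(T_n,Z_\infty)}_{O(n^{-1/2}+n^{\beta-1})}.
\]
The successive transitions out of each state-action pair $i$ are independent samples. The linearized error is a weighted sum of these samples, and it is dependent only because the weight of a sample is determined by the random time at which it is used. If $i$ has stationary frequency $\mu_i$, we give its $k$th sample the weight of the deterministic time $\lfloor k/\mu_i\rfloor$ instead. We call this a \emph{change of clock}. Its cost is no larger than the error terms already in the theorem.

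The other parts of the proof are shortened as well. The table compares each step with its counterpart in \cite[Appendix~B]{liu}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.20\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\hline
Step & In \cite{liu} & Here\\
\hline
Dependent noise & Blocks and gaps, maximal coupling, third moments of blocks & Change of clock\\
Markovian remainder & Poisson decomposition and summation by parts & One change of variables\\
Last iterate & A second Poisson decomposition and blocking, maximal inequalities, Gronwall's lemma & A one-step inequality in the same variables\\
Averaging weights & Infinite-horizon weights, pointwise tail bounds, total variation & One backward recursion\\
\hline
\end{tabular}
\end{center}

Several ingredients are borrowed. Keeping the exact weights and then comparing covariances follows \cite{wu,samsonov,zx,liu}. Billingsley \cite{billingsley} generates a Markov chain from an independent array to prove the central limit theorem for transition counts, replacing visit counts by their means in the manner of Anscombe \cite{anscombe}. The same independence is used for concentration in Q-learning in \cite{li-wei}. The change of variables comes from the Poisson equation method \cite{bmp} and appears in \cite{liang,li-liang}. Smooth norms serve as Lyapunov functions for contractions in \cite{borkar,chen}, and together with the Poisson equation in \cite{chandak}. Our contribution is to change the clock inside the averaging weights, and to arrange the remaining steps so that second moments and telescoping sums suffice.

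\begin{remark}
We claim new proofs, not new rates. Theorem~3.1 of \cite{liu} is displayed without a logarithm, while its proof there carries a factor $\log n$. We prove the displayed form, which can also be reached by combining \cite{zx} with the moment bounds of \cite{liu}. Our argument uses the finiteness of the state space and does not replace the general theory of \cite{zx}. We do not treat the synchronous algorithm.
\end{remark}

\section{Preliminaries}

We work in the setting of \cite{liu}. The Markov decision process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, transition law $P$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Put $d=|\mathcal S||\mathcal A|$ and $H=(1-\gamma)^{-1}$. The letter $i$ denotes a state-action pair, and $\bu_i$ is the corresponding basis vector of $\R^d$. For $q\in\R^d$, set
\[
V(q)(s)=\max_aq(s,a),\qquad
(\cT q)(i)=r(i)+\gamma\sum_{s'}P(s'\mid i)V(q)(s').
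\]
The Bellman operator $\cT$ contracts the maximum norm by the factor $\gamma$. Its fixed point is $Q^\star\in[0,H]^d$, and $V^\star=V(Q^\star)$.

The data follow a fixed behavior policy: $a_t\sim\pi_{\rm b}(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$, from an arbitrary initial state distribution. Write $z_t=(s_t,a_t)$ and $Y_t=(z_t,s_{t+1})$. The chain $(Y_t)$ lives on the transitions $(i,s')$ with $P(s'\mid i)>0$. Its kernel is $K$, and its stationary law is $\bar\mu(i,s')=\mu_iP(s'\mid i)$.

\begin{assumption}[Mixing and exploration]\label{ass:mix}
For some $C_{\rm mix},c_{\rm mix}>0$ and all $j\ge0$, we have
$\sup_y\norm{K^j(y,\cdot)-\bar\mu}_{\rm TV}\le C_{\rm mix}e^{-c_{\rm mix}j}$. In addition, $\rho:=\min_i\mu_i>0$.
\end{assumption}

We set $D=\diag(\mu_i)$ and $a_\star=\rho(1-\gamma)\in(0,1)$.

\paragraph{Notation.}
The Euclidean norm is $\norm\cdot$, the Frobenius norm is $\norm\cdot_F$, and $\inorm\cdot$ is the maximum norm or the matrix norm it induces. The distance $\Wass(X,Z)$ is the supremum of $|\E h(X)-\E h(Z)|$ over functions $h$ that are $1$-Lipschitz for $\norm\cdot$. Constants $C,c>0$ may depend on the MDP, the behavior policy, and the stepsize parameters, but not on $n$ or any time index. In particular, we pass freely between norms. A bound $O(\cdot)$ on a random quantity holds almost surely with a deterministic constant.

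\section{Main Results}

For $y=(i,s')$, let $U(q,y)=\bu_i\{r(i)+\gamma V(q)(s')-q(i)\}$. Asynchronous Q-learning starts at $Q_0\in[0,H]^d$ and iterates
\begin{equation}\label{eq:alg}
Q_{t+1}=Q_t+\alpha_tU(Q_t,Y_t),\qquad \alpha_t=c_0(t+b)^{-\beta},\qquad \tfrac12<\beta<1.
\end{equation}
As in \cite{liu}, the parameters satisfy $c_0>0$, $b\ge1$, $\alpha_0\le1$, and $\frac\beta{c_0}b^{\beta-1}\le a_\star/4$. By the mean value theorem and an integral comparison, for $t\ge1$,
\begin{equation}\label{eq:steps}
\eta_t:=\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\in\Bigl(0,\frac{a_\star}4\Bigr],\qquad
\eta_t\to0,\qquad \sum_{j<t}\alpha_j\le Ct^{1-\beta}.
\end{equation}
Write $\Delta_t=Q_t-Q^\star$, so that $X_n=n^{-1/2}\sum_{k=1}^n\Delta_k$. Each update is a convex combination of numbers in $[0,H]$. Hence $Q_t\in[0,H]^d$, $\Delta_t=O(1)$, and $\Delta_{t+1}-\Delta_t=O(\alpha_t)$.

Let $\cF_t=\sigma(Q_0,z_0,\dots,z_{t-1},s_t)$, so that $Q_t$ is $\cF_t$-measurable. A martingale difference with index $t$ is $\cF_{t+1}$-measurable and has mean zero given $\cF_t$.

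\subsection{Assumptions}

The mean drift is the globally Lipschitz function
\[
F(\delta)=\E_{Y\sim\bar\mu}U(Q^\star+\delta,Y)=D\{\cT(Q^\star+\delta)-\cT Q^\star-\delta\}.
\]
To linearize it, fix a deterministic optimal policy $\pi^\star$ and put
\[
(P^{\pi^\star}q)(i)=\sum_{s'}P(s'\mid i)\,q(s',\pi^\star(s')),\qquad
A=D(I-\gamma P^{\pi^\star}),\qquad \varphi(\delta)=F(\delta)+A\delta.
\]
Coordinate $i$ of $\delta+F(\delta)$ is at most $(1-\mu_i+\gamma\mu_i)\inorm\delta$ in absolute value. For $\alpha\in[0,1]$, the matrix $I-\alpha A$ is nonnegative with row sums $1-\alpha\mu_i(1-\gamma)$. Therefore
\begin{equation}\label{eq:contract}
\inorm{\delta+F(\delta)}\le(1-a_\star)\inorm\delta\quad(\delta\in\R^d),\qquad
\inorm{I-\alpha A}\le1-a_\star\alpha\quad(0\le\alpha\le1).
\end{equation}
In particular, $A$ is invertible.

\begin{assumption}\label{ass:quad}
For some $L<\infty$, we have $\inorm{\varphi(\delta)}\le L\inorm\delta^2$ whenever $Q^\star+\delta\in[0,H]^d$.
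\end{assumption}

The noise at the fixed point is
\[
\varepsilon_t=U(Q^\star,Y_t)=\gamma\bu_{z_t}\Bigl\{V^\star(s_{t+1})-\sum_{s'}P(s'\mid z_t)V^\star(s')\Bigr\}.
\]
It is bounded, and $\E[\varepsilon_t\mid\cF_t,a_t]=0$. Define
\[
\sigma_i^2=\gamma^2\Var_{s'\sim P(\cdot\mid i)}V^\star(s'),\qquad
S=\diag(\mu_i\sigma_i^2),\qquad \Sigma_\infty=A^{-1}SA^{-\top}.
\]

\begin{assumption}\label{ass:cov}
$\Sigma_\infty\succ0$.
\end{assumption}

\subsection{Upper Bound}

The following is the main theorem of \cite{liu}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:mix}, \ref{ass:quad}, and \ref{ass:cov} hold, and let $Z_\infty\sim\N(0,\Sigma_\infty)$. Then, for all $n\ge2$,
\[
\Wass(X_n,Z_\infty)\le C\{n^{-1/4}+n^{\beta-1}+n^{1/2-\beta}\}.
\]
For $\beta=3/4$, the right-hand side is $O(n^{-1/4})$.
\end{theorem}

We describe the two reductions here and prove them in Appendix~\ref{app:upper}. Fix $n$. The total effect of the noise at time $t$ on the linearized iterates up to time $n$ is the matrix
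\begin{equation}\label{eq:W}
W_t=\alpha_t\sum_{k=t+1}^n\ \prod_{j=t+1}^{k-1}(I-\alpha_jA),\qquad t\ge0.
\end{equation}
Empty products equal $I$ and empty sums vanish, so $W_t=0$ for $t\ge n$.

\paragraph{Linearization.}
Shifting $\Delta_t$ by a suitable vector of size $O(\alpha_t)$ turns the Markovian noise into martingale differences, up to an error $O(\alpha_t^2)$ per step. The shifted recursion yields $\E\norm{\Delta_t}^2\le C\alpha_t$, and summing the same recursion gives the first reduction.

\begin{proposition}\label{prop:linear}
Let $M_n=n^{-1/2}\sum_{t<n}W_t\varepsilon_t$. Under Assumptions~\ref{ass:mix} and \ref{ass:quad}, we have $\E\norm{X_n-M_n}\le Cn^{1/2-\beta}$.
\end{proposition}

\paragraph{The Change of Clock.}
Draw an array of states $s'_{i,k}\sim P(\cdot\mid i)$, one for each pair $i$ and each integer $k\ge0$. The entries are independent of each other, of $(Q_0,s_0)$, and of the randomization used to choose actions. Generate the trajectory by reading the next unused entry in the row of the current pair:
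\[
s_{t+1}=s'_{z_t,N_t(z_t)},\qquad N_t(i)=\#\{j<t:z_j=i\}.
\]
Any prescribed finite path specifies the values of distinct entries, so it has the same probability as before. We may therefore assume that the data are generated in this way. The filtration $\cF_t$ remains that of the trajectory.

The vectors $\xi_{i,k}=U(Q^\star,(i,s'_{i,k}))$ are independent, bounded, and centered, with covariance $\sigma_i^2\bu_i\bu_i^\top$. Moreover, $\varepsilon_t=\xi_{z_t,N_t(z_t)}$. Since entry $(i,k)$ is read near time $k/\mu_i$, we define
\begin{equation}\label{eq:T}
T_n=\frac1{\sqrt n}\sum_i\ \sum_{0\le k<\mu_in}W_{\lfloor k/\mu_i\rfloor}\,\xi_{i,k},\qquad \Gamma_n=\Cov(T_n).
\end{equation}
The weights and the range of summation in \eqref{eq:T} are deterministic, so the summands are independent.

\begin{proposition}\label{prop:clock}
Under Assumption~\ref{ass:mix},
\[
\E\norm{M_n-T_n}^2\le C\{n^{1-2\beta}+n^{-1/2}\},\qquad
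\norm{\Gamma_n-\Sigma_\infty}_F\le Cn^{\beta-1}.
\]
\end{proposition}

The exponents have a simple explanation. At time $t$, the two clocks differ by about $\sqrt t$. The weights move by $O(\alpha_t)$ per step, so the error in a weight is about $\alpha_t\sqrt t$. These errors multiply martingale differences and add in squares, which gives $n^{-1}\sum_{t<n}t\alpha_t^2\asymp n^{1-2\beta}$. The term $n^{-1/2}$ accounts for the roughly $\sqrt n$ entries in \eqref{eq:T} that are still unread at time $n$.

\paragraph{Combining the Steps.}
The two propositions place $X_n$ within $O(n^{1/2-\beta}+n^{-1/4})$ of $T_n$. The central limit theorem for independent vectors places $T_n$ within $O(n^{-1/2})$ of $\N(0,\Gamma_n)$. Replacing $\Gamma_n$ by $\Sigma_\infty$ costs $O(n^{\beta-1})$.

\subsection{Lower Bound}

The identities behind Theorem~\ref{thm:upper} also show that it is sharp. We take the instance of \cite{liu}, which has two states and one action:
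\begin{equation}\label{eq:instance}
\gamma=\frac45,\qquad
P=\begin{pmatrix}4/5&1/5\\3/10&7/10\end{pmatrix},\qquad
r=\begin{pmatrix}0\\1\end{pmatrix},\qquad
s_0\sim\mu=\begin{pmatrix}3/5\\2/5\end{pmatrix},\qquad Q_0=0.
\end{equation}
Here $Q^\star=(4/3,3)^\top$. The three assumptions hold because $P$ has positive entries, $\varphi=0$, and $Q^\star$ is not constant. The next statement is Theorem~3.2 of \cite{liu}.

\begin{theorem}\label{thm:lower}
On the instance \eqref{eq:instance}, for each admissible choice of $\beta,c_0,b$ and all large $n$,
\[
\Wass(X_n,Z_\infty)\ge c\max\{n^{1/2-\beta},n^{\beta-1}\}.
\]
\end{theorem}

As in \cite{liu}, the first term comes from a bias and the second from excess variance. In Appendix~\ref{app:lower}, the bias is read off from the residual of the shifted recursion, and the excess variance is a sum of squares. Since $n^{-1/4}$ is the geometric mean of $n^{1/2-\beta}$ and $n^{\beta-1}$, the two theorems match.

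\begin{corollary}
On \eqref{eq:instance}, $\Wass(X_n,Z_\infty)\asymp\max\{n^{1/2-\beta},n^{\beta-1}\}$ as $n\to\infty$.
\end{corollary}

\section{Conclusion and Future Work}

To the accuracy of its central limit theorem, averaged asynchronous Q-learning is a sum of independent vectors. The reduction uses the mixing of the chain only through bounded solutions of the Poisson equation. We have not tracked the dependence of the constants on $d$, $\gamma$, and $\rho$. A version of Proposition~\ref{prop:clock} with explicit constants and higher moments might transfer high-dimensional and bootstrap results for independent sums to Q-learning.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We deduce the theorem from Propositions~\ref{prop:linear} and~\ref{prop:clock}, and then prove them. They rest on one lemma about the iterates and one about the weights (Section~\ref{app:specific}). Section~\ref{app:support} records two standard facts.

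\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The distance is finite for each $n$, so it suffices to treat large $n$. By Proposition~\ref{prop:clock}, $\Gamma_n\to\Sigma_\infty\succ0$, so $\Gamma_n^{1/2}$ and $\Gamma_n^{-1/2}$ are eventually bounded. Let $Z\sim\N(0,I)$ and $Z_n=\Gamma_n^{1/2}Z$. The vector $\Gamma_n^{-1/2}T_n$ has identity covariance, and it is a sum of at most $n+d$ independent centered vectors of norm $O(n^{-1/2})$. Lemma~\ref{lem:clt} thus gives $\Wass(T_n,Z_n)\le Cn^{-1/2}$. By the two propositions,
\begin{equation}\label{eq:finite}
\Wass(X_n,Z_n)\le\E\norm{X_n-M_n}+\E\norm{M_n-T_n}+\Wass(T_n,Z_n)\le C\{n^{1/2-\beta}+n^{-1/4}\}.
\end{equation}
The square root is smooth on positive definite matrices, hence Lipschitz near $\Sigma_\infty$. Taking $Z_\infty=\Sigma_\infty^{1/2}Z$, we obtain
\[
\Wass(Z_n,Z_\infty)\le\norm{\Gamma_n^{1/2}-\Sigma_\infty^{1/2}}_F\le C\norm{\Gamma_n-\Sigma_\infty}_F\le Cn^{\beta-1}.\qedhere
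\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Take the shifted iterate $x_t$, the martingale difference $m_t$, and the residual $\nu_t$ from Lemma~\ref{lem:iterate}. Substituting $F(\delta)=-A\delta+\varphi(\delta)$ in \eqref{eq:shifted} gives
\[
x_{t+1}=(I-\alpha_tA)x_t+\alpha_t(\varepsilon_t+m_t+\zeta_t),\qquad
\zeta_t:=\varphi(\Delta_t)+A(x_t-\Delta_t)+\nu_t.
\]
Solve this linear recursion and add up $x_1,\dots,x_n$. By the definition \eqref{eq:W} of the weights,
\begin{equation}\label{eq:expansion}
\sqrt n\,(X_n-M_n)=\frac{W_0}{\alpha_0}(I-\alpha_0A)x_0+\sum_{t<n}W_tm_t+\sum_{t<n}W_t\zeta_t+\sum_{k=1}^n(\Delta_k-x_k).
\end{equation}
The weights are bounded by Lemma~\ref{lem:weights}(i), so the first term is $O(1)$. By Lemma~\ref{lem:iterate} and Assumption~\ref{ass:quad}, each of $\E\norm{m_t}^2$, $\E\norm{\zeta_t}$, and $\norm{\Delta_t-x_t}$ is at most $C\alpha_t$. Orthogonality and \eqref{eq:steps} bound the $L^2$ norm of the second term by $Cn^{(1-\beta)/2}$. The last two terms have $L^1$ norm at most $Cn^{1-\beta}$. Dividing by $\sqrt n$ proves the claim.
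\end{proof}

\subsection{Proof of Proposition~\ref{prop:clock}}

\begin{proof}
Apply Lemma~\ref{lem:poisson} to $g(z,s')=\mathbf 1\{z=i\}-\mu_i$. It writes $N_t(i)-\mu_it$ as a sum of $t$ bounded martingale differences plus the bounded term $\hat g(s_0)-\hat g(s_t)$. Hence
\begin{equation}\label{eq:counts}
\E\,(N_t(i)-\mu_it)^2\le C(t+1).
\end{equation}
The new clock $\tau_t=\lfloor N_t(z_t)/\mu_{z_t}\rfloor$ satisfies $|\tau_t-t|\le1+\rho^{-1}\sum_i|N_t(i)-\mu_it|$, so
\begin{equation}\label{eq:clock}
\E\,(\tau_t-t)^2\le C(t+1).
\end{equation}

By \eqref{eq:counts}, each nondecreasing sequence $N_t(i)$ tends to infinity almost surely. Every entry of the array is therefore read exactly once. Since $W_{\lfloor k/\mu_i\rfloor}=0$ for $k\ge\mu_in$, ordering the summands of $T_n$ by their reading times gives
\[
\sqrt n\,(M_n-T_n)=\sum_{t\ge0}(W_t-W_{\tau_t})\varepsilon_t,
\]
with almost surely finitely many nonzero terms. These terms are martingale differences, because $\tau_t$ is a function of $z_0,\dots,z_t$ and $\E[\varepsilon_t\mid\cF_t,a_t]=0$. Use orthogonality for the partial sums and then Fatou's lemma. By Lemma~\ref{lem:weights}(ii) for $t<n$, and Lemma~\ref{lem:weights}(i) for $t\ge n$,
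\[
n\,\E\norm{M_n-T_n}^2\le C\sum_{t\ge0}\E\inorm{W_t-W_{\tau_t}}^2
\le C\sum_{t<n}\alpha_t^2\,\E(\tau_t-t)^2+C\,\E\,\#\{t\ge n:\tau_t<n\}.
\]
The sum over $t<n$ is at most $Cn^{2-2\beta}$ by \eqref{eq:clock}. A time $t\ge n$ with $\tau_t<n$ reads an entry $(i,k)$ with $N_n(i)\le k<\mu_in$. There are at most $\sum_i(1+|N_n(i)-\mu_in|)$ such entries, and this number has mean at most $C\sqrt n$ by \eqref{eq:counts}. This proves the first bound.

For the second bound, independence gives
\[
\Gamma_n=\frac1n\sum_i\sigma_i^2\sum_{0\le k<\mu_in}W_{\lfloor k/\mu_i\rfloor}\bu_i\bu_i^\top W_{\lfloor k/\mu_i\rfloor}^\top.
\]
Since $\mu_i\le1$, the indices $\lfloor k/\mu_i\rfloor<n$ are distinct for each fixed $i$. The weights are bounded, so replacing all of them by $A^{-1}$ changes $\Gamma_n$ by at most $\frac Cn\sum_{t<n}\inorm{W_t-A^{-1}}$. This is $O(n^{\beta-1})$ by Lemma~\ref{lem:weights}(iii). The inner sum has $\mu_in+O(1)$ terms, so the result of the replacement is $\Sigma_\infty+O(1/n)$.
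\end{proof}

\subsection{Problem Specific Bounds}\label{app:specific}

The function $f_\delta(y)=U(Q^\star+\delta,y)-U(Q^\star,y)-F(\delta)$ has mean zero under $\bar\mu$. Let $\hat f_\delta$ be its Poisson solution from Lemma~\ref{lem:poisson}, and define
\begin{align*}
x_t&=\Delta_t+\alpha_t\hat f_{\Delta_t}(s_t),\\
m_t&=f_{\Delta_t}(Y_t)+\hat f_{\Delta_t}(s_{t+1})-\hat f_{\Delta_t}(s_t),\\
\nu_t&=\frac{\alpha_{t+1}}{\alpha_t}\hat f_{\Delta_{t+1}}(s_{t+1})-\hat f_{\Delta_t}(s_{t+1}).
\end{align*}

\begin{lemma}[Shifted iterate]\label{lem:iterate}
Under Assumption~\ref{ass:mix}, the $m_t$ are martingale differences, and
\begin{gather}
x_{t+1}=x_t+\alpha_t\{F(\Delta_t)+\varepsilon_t+m_t+\nu_t\},\label{eq:shifted}\\
\norm{x_t-\Delta_t}\le C\alpha_t\norm{\Delta_t},\qquad
\norm{m_t}\le C\norm{\Delta_t},\qquad
\norm{\nu_t}\le C\alpha_t.\label{eq:sizes}
\end{gather}
Moreover, $\E\norm{\Delta_t}^2\le C\alpha_t$.
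\end{lemma}

\begin{proof}
The update \eqref{eq:alg} reads $\Delta_{t+1}=\Delta_t+\alpha_t\{F(\Delta_t)+\varepsilon_t+f_{\Delta_t}(Y_t)\}$, which is \eqref{eq:shifted} after substituting the definitions. Since $\Delta_t$ is $\cF_t$-measurable, Lemma~\ref{lem:poisson} shows that $m_t$ is a martingale difference. The map $\delta\mapsto f_\delta$ is Lipschitz and vanishes at $0$. By the same lemma, $\delta\mapsto\hat f_\delta$ has both properties. This gives \eqref{eq:sizes}, where for $\nu_t$ we use $\Delta_{t+1}-\Delta_t=O(\alpha_t)$ and $1-\alpha_{t+1}/\alpha_t=\eta_{t+1}\alpha_{t+1}$.

For the moment bound, choose an even $p$ so large that $\kappa:=1-d^{2/p}(1-a_\star)^2>0$, and let $\Psi(x)=\norm x_p^2$. This function is convex, homogeneous of degree two, and smooth away from the origin. Its Hessian is therefore bounded and its gradient is Lipschitz. Since $\inorm x\le\norm x_p\le d^{1/p}\inorm x$, the contraction \eqref{eq:contract} gives $\Psi(x+F(x))\le(1-\kappa)\Psi(x)$. By convexity, the point $x'_t=x_t+\alpha_tF(x_t)$ satisfies
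\[
\Psi(x'_t)\le(1-\alpha_t)\Psi(x_t)+\alpha_t\Psi(x_t+F(x_t))\le(1-\kappa\alpha_t)\Psi(x_t).
\]
This point is bounded and $\cF_t$-measurable. As $F$ is Lipschitz, \eqref{eq:shifted} and \eqref{eq:sizes} give $x_{t+1}=x'_t+\alpha_t(\varepsilon_t+m_t)+O(\alpha_t^2)$. Expand $\Psi$ at $x'_t$. The martingale term has mean zero, so
\[
\E\Psi(x_{t+1})\le(1-\kappa\alpha_t)\E\Psi(x_t)+C_1\alpha_t^2
\]
for a constant $C_1$. Put $\psi_t=\E\Psi(x_t)/\alpha_t$ and note that $\alpha_t/\alpha_{t+1}=1+\eta_{t+1}\alpha_t$. For all large $t$, we have $\eta_{t+1}\le\kappa/2$, and then
\[
\psi_{t+1}\le(1-\kappa\alpha_t/2)\psi_t+2C_1\alpha_t\le\max\{\psi_t,4C_1/\kappa\}.
\]
Thus $\psi_t$ is bounded. The claim follows because $\Delta_t=x_t+O(\alpha_t)$.
\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
For all $n\ge1$ and all integers $t,u\ge0$,
\[
\text{\rm(i)}\ \inorm{W_t}\le\frac2{a_\star},\qquad
\text{\rm(ii)}\ \inorm{W_u-W_t}\le C\alpha_t|u-t|,\qquad
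\text{\rm(iii)}\ \sum_{j<n}\inorm{W_j-A^{-1}}\le Cn^\beta.
\]
\end{lemma}

\begin{proof}
Splitting off the first term of the sum in \eqref{eq:W} gives the backward recursion
\begin{equation}\label{eq:backward}
\frac{W_{t-1}}{\alpha_{t-1}}=I+(I-\alpha_tA)\frac{W_t}{\alpha_t}\quad(1\le t\le n),\qquad W_n=0.
\end{equation}

(i) If $\inorm{W_t}\le2/a_\star$, then \eqref{eq:backward}, \eqref{eq:contract}, and \eqref{eq:steps} give
\[
\frac{\inorm{W_{t-1}}}{\alpha_{t-1}}\le1+\Bigl(\frac1{\alpha_t}-a_\star\Bigr)\frac2{a_\star}
=\frac2{a_\star}\Bigl(\frac1{\alpha_t}-\frac{a_\star}2\Bigr)\le\frac2{a_\star\alpha_{t-1}}.
\]
Backward induction from $t=n$ proves (i).

(ii) The recursion rearranges to $W_{t-1}-W_t=\alpha_{t-1}(I-AW_t+\eta_tW_t)$. By (i), $\inorm{W_{j+1}-W_j}\le C\alpha_j$ for $j<n$, and this is trivial for $j\ge n$. Summing proves (ii) for $u\ge t$, since the stepsizes decrease. For $u<t$, the average of $\alpha_u,\dots,\alpha_{t-1}$ is at most the average of $\alpha_0,\dots,\alpha_{t-1}$, which is $O(\alpha_t)$ by \eqref{eq:steps}.

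(iii) In terms of $E_t=W_t-A^{-1}$, the recursion is
$E_{t-1}/\alpha_{t-1}=(I-\alpha_tA)E_t/\alpha_t+\eta_tA^{-1}$. Taking norms and using \eqref{eq:contract}, we find
\[
a_\star\inorm{E_t}\le\frac{\inorm{E_t}}{\alpha_t}-\frac{\inorm{E_{t-1}}}{\alpha_{t-1}}+\eta_t\inorm{A^{-1}}.
\]
The right-hand side telescopes. Since $E_n=-A^{-1}$, we get $a_\star\sum_{t=1}^n\inorm{E_t}\le2\inorm{A^{-1}}/\alpha_n\le Cn^\beta$. The remaining term $E_0$ is bounded by (i).
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

\begin{lemma}[Poisson equation]\label{lem:poisson}
Let Assumption~\ref{ass:mix} hold, and let $g$ be a scalar or vector function of a transition with mean zero under $\bar\mu$. Put $\hat g(s)=\sum_{j\ge0}\E[g(Y_j)\mid s_0=s]$. The map $g\mapsto\hat g$ is linear, $\max_s\inorm{\hat g(s)}\le C\max_y\inorm{g(y)}$, and
\[
\E[\,g(Y_t)+\hat g(s_{t+1})-\hat g(s_t)\mid\cF_t\,]=0.
\]
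\end{lemma}

\begin{proof}
The $j$th term of the series has norm at most $2C_{\rm mix}e^{-c_{\rm mix}j}\max_y\inorm{g(y)}$. Separating the term $j=0$ gives $\hat g(s)=\E[g(Y_0)+\hat g(s_1)\mid s_0=s]$. The Markov property gives the last claim.
\end{proof}

The next lemma is the one result we quote. It is also the central limit theorem used in \cite{liu}.

\begin{lemma}[Equation~(3.5) in \cite{raic}]\label{lem:clt}
Let $\chi_1,\dots,\chi_m$ be independent centered vectors in $\R^d$ whose sum has identity covariance, and let $Z\sim\N(0,I)$. Then
\[
\Wass\Bigl(\sum_j\chi_j,Z\Bigr)\le(11.1+0.83\log d)\sum_j\E\norm{\chi_j}^3.
\]
\end{lemma}

We need only $\Wass(T_n,Z_n)=O(n^{-1/4})$. The bound $O(n^{-1/2}\log n)$ for bounded independent summands in \cite[Equation~(B.1)]{fsx} would therefore serve equally well.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We prove the bound $cn^{1/2-\beta}$ for every $\beta$, and the bound $cn^{\beta-1}$ for $\beta>3/4$, where it is the larger of the two. Expressions for the bias through a Poisson solution also appear in \cite{lauand,cai}. For SGD, the telescoping of the weights and the variance lower bound appear in \cite{sheshukova}.

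\subsection{The Bias}

With one action, $\varphi=0$ and $f_\delta$ is linear in $\delta$. We have
\[
\E[f_\delta(Y_0)\mid s_0=s]=\{A-\bu_s\bu_s^\top(I-\gamma P)\}\delta.
\]
The second eigenvalue of $P$ is $1/2$, so $P$ halves every function of the state with $\mu$-mean zero. Summing the geometric series gives $\hat f_\delta(s)=2\{A-\bu_s\bu_s^\top(I-\gamma P)\}\delta$.

Let $w=\E\hat f_{\varepsilon_0}(s_1)$. The noise $\varepsilon_0$ has mean zero. It equals $-\frac4{15}\bu_1$ on the transition $1\to1$ and $-\frac{14}{15}\bu_2$ on $2\to1$, and these transitions have probabilities $\frac{12}{25}$ and $\frac3{25}$. The first row of $I-\gamma P$ is $\frac1{25}(9,-4)$. Hence
\[
w_1=-2\bu_1^\top(I-\gamma P)\,\E[\varepsilon_0\mathbf 1\{s_1=1\}]
=\frac2{25}\cdot\frac{9\cdot16-4\cdot14}{125}=\frac{176}{3125}\ne0.
\]

We have $\Delta_{t+1}-\Delta_t=\alpha_t\varepsilon_t+O(\alpha_t\norm{\Delta_t})$ and $\alpha_{t+1}/\alpha_t=1-\eta_{t+1}\alpha_{t+1}$. By linearity of $\hat f_\delta$,
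\[
\nu_t=\alpha_t\hat f_{\varepsilon_t}(s_{t+1})+O\bigl(\alpha_t\norm{\Delta_t}+\alpha_t\eta_{t+1}\bigr).
\]
The chain is stationary, $\eta_t\to0$, and $\E\norm{\Delta_t}\to0$ by Lemma~\ref{lem:iterate}. With \eqref{eq:sizes}, this gives $\E(x_t-\Delta_t)=o(\alpha_t)$ and $\E\zeta_t=\alpha_tw+o(\alpha_t)$ as $t\to\infty$. Taking expectations in \eqref{eq:expansion}, we obtain
\[
\sqrt n\,\E X_n=\sum_{t<n}\alpha_tW_tw+o(n^{1-\beta}).
\]
Use Lemma~\ref{lem:weights}(i) for $t<n^\beta$ and Lemma~\ref{lem:weights}(iii) for $t\ge n^\beta$ to get
\[
\sum_{t<n}\alpha_t\inorm{W_t-A^{-1}}\le Cn^{\beta(1-\beta)}+Cn^{-\beta^2}n^\beta=o(n^{1-\beta}).
\]
Thus $\sqrt n\,\E X_n=(A^{-1}w+o(1))\sum_{t<n}\alpha_t$. For large $n$, it follows that
\[
\Wass(X_n,Z_\infty)\ge\norm{\E X_n}\ge cn^{1/2-\beta}.
\]

\subsection{The Excess Variance}

Let $\beta>3/4$, so that $n^{1/2-\beta}\le n^{-1/4}=o(n^{\beta-1})$. With $E_t=W_t-A^{-1}$, the recursion \eqref{eq:backward} says that $AE_t=W_t/\alpha_t-W_{t-1}/\alpha_{t-1}$. Hence $A\sum_{t=1}^nE_t=-W_0/\alpha_0$, and $\sum_{t<n}E_t=O(1)$. By stationarity, $\Cov(\varepsilon_t)=S$. Expanding the square, we find
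\[
\E\norm{M_n}^2=\frac1n\sum_{t<n}\norm{(A^{-1}+E_t)S^{1/2}}_F^2
=\tr\Sigma_\infty+O(1/n)+\frac1n\sum_{t<n}\norm{E_tS^{1/2}}_F^2.
\]
Since $W_n=0$, Lemma~\ref{lem:weights}(ii) gives $\inorm{W_t}\le C\alpha_n(n-t)$ for $t<n$. For a small constant $c'>0$, all $t$ with $0<n-t\le c'n^\beta$ therefore satisfy $\norm{E_tS^{1/2}}_F\ge\frac12\norm{A^{-1}S^{1/2}}_F>0$. So $\E\norm{M_n}^2\ge\tr\Sigma_\infty+cn^{\beta-1}$ for large $n$.

By Proposition~\ref{prop:clock}, $\Gamma_n$ is bounded and $\tr\Gamma_n=\E\norm{T_n}^2=\E\norm{M_n}^2+O(n^{-1/4})$. For each large $n$, some coordinate $i$ thus has $(\Gamma_n)_{ii}-(\Sigma_\infty)_{ii}\ge cn^{\beta-1}$. The test function $x\mapsto|x_i|$ gives
\[
\Wass(Z_n,Z_\infty)\ge\sqrt{2/\pi}\,\bigl\{(\Gamma_n)_{ii}^{1/2}-(\Sigma_\infty)_{ii}^{1/2}\bigr\}\ge cn^{\beta-1}.
\]
Finally, $\Wass(X_n,Z_n)=o(n^{\beta-1})$ by \eqref{eq:finite}, and the triangle inequality gives $\Wass(X_n,Z_\infty)\ge cn^{\beta-1}$ for large $n$. \qed

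\end{document}
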